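# A SHORT CONVERGENCE PROOF FOR TWO RELAXATION STRATEGIES IN SIRT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elfving, Nikazad, and Hansen introduced two rules, called $\Psi_1$ and $\Psi_2$, for the relaxation parameters of the Simultaneous Iterative Reconstruction Technique (SIRT). Their main result is that, for a finite linear system with a symmetric positive definite weight matrix, both rules give convergence to a weighted least squares solution. We give one short, self-contained proof for both rules. The polynomial equation behind the rules says that a certain geometric progression has mean 2, and Bernoulli's inequality then shows that the $k$th parameter is of order $1/k$. The argument also allows the parameters to be multiplied by any positive constant. In addition, we correct one step of the original proof and one claim about variable multipliers.

**Key words.** SIRT methods, Landweber and Cimmino iteration, semi-convergence, relaxation parameters, Bernoulli's inequality

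**AMS subject classifications.** 65F10, 65R32

## 1. Introduction

The linear systems of tomography are large and ill-conditioned, and their data are noisy. When such a system is solved by iteration, the reconstruction typically improves at first and deteriorates later, an effect known as *semi-convergence* [7]. For methods of the SIRT class, Elfving, Nikazad, and Hansen [3] proposed two ways of decreasing the relaxation parameter in order to delay the deterioration. The purpose of this paper is to simplify the proof that the resulting iterations converge.

We begin with the setting. Let $A\in\mathbb R^{m\times n}$ be nonzero and of any rank, let $b\in\mathbb R^m$, and let $M\in\mathbb R^{m\times m}$ be symmetric positive definite. The system $Ax\simeq b$ need not be consistent. We write $\|r\|_M=\sqrt{r^TMr}$ and $B=A^TMA$, and $\sigma_1^2$ is the largest eigenvalue of $B$. Range and null space are denoted by $R(\cdot)$ and $N(\cdot)$.

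**Algorithm SIRT.** Choose any $x^0\in\mathbb R^n$ and compute

$$x^{k+1}=x^k+\lambda_kA^TM(b-Ax^k),\qquad \lambda_k=\frac{2\mu_k}{\sigma_1^2},\qquad k=0,1,2,\ldots. \tag{1.1}$$

Landweber's method is the case $M=I$, and Cimmino's method corresponds to a diagonal $M$. The strategies of [3] are built from the root $\zeta_k\in(0,1)$ of

$$g_{k-1}(y)=(2k-1)y^{k-1}-(1+y+\cdots+y^{k-2}),\qquad k\ge2. \tag{1.2}$$

Both take $\mu_0=\mu_1=1/\sqrt2$, and for $k\ge2$ they take

$$\mu_k=1-\zeta_k\quad(\Psi_1\text{ strategy}),\qquad \mu_k=\frac{1-\zeta_k}{(1-\zeta_k^k)^2}\quad(\Psi_2\text{ strategy}). \tag{1.3}$$

The main result of [3] consists of its Propositions 3.1 and 3.3. We state it together with the accompanying facts about the roots, the parameters, and the limit.

**Theorem 1.1.** *For every $k\ge2$ the polynomial (1.2) has exactly one root $\zeta_k$ in $(0,1)$. With either strategy in (1.3), we have $0<\lambda_k<2/\sigma_1^2$ for all $k$, and for every $b$ and $x^0$ the iterates (1.1) converge to the minimizer $x^*$ of $\|Ax-b\|_M$ nearest to $x^0$ in the Euclidean norm. When $x^0\in R(A^T)$, this is the minimizer of least Euclidean norm.*

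The proof in [3] obtains uniqueness of $\zeta_k$ by polynomial division and then shows that $\zeta_k$ increases to 1. For the $\Psi_2$ strategy it continues with a monotonicity argument, which involves separate small cases and an exponential inequality proved by means of a third derivative. It ends by quoting a general convergence theorem from [1, 5]. The strategies were later carried over to projected SIRT [2], and related rules have been studied for block iterations [6, 8]; in [6] the properties of $\zeta_k$ are quoted from [3]. We are not aware of an earlier simplification of the proof.

Our proof needs no monotonicity in $k$, no differentiation, and no quoted convergence theorem. Its first ingredient, Proposition 2.1, is standard, and we claim no novelty for it. For $\mu_k\in[0,1]$ its hypothesis is the classical condition for the Krasnoselskii–Mann iteration [4]; see [5, 9] and [10, Theorem 4.1] for the Landweber setting. The simplification lies in the second ingredient, Lemma 2.2, which estimates each root on its own.

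The paper is arranged as follows. Section 2 establishes the two ingredients. Section 3 deduces Theorem 1.1 and then treats the modified strategies of [3]. Section 4, on which the theorem does not depend, recovers the results of [3] on the maximum of the noise-error function and corrects a step in the original proof.

## 2. Analysis of the iteration

### 2.1. The error after $k$ steps

The minimizers of $\|Ax-b\|_M$ are the solutions of the normal equations $Bx=A^TMb$. They form a nonempty affine set parallel to $N(B)=N(A)$. The minimizer $x^*$ nearest to $x^0$ therefore satisfies $x^0-x^*\perp N(B)$. If $x^0\in R(A^T)=N(B)^\perp$, then $x^*\perp N(B)$, so $x^*$ has least norm.

**Proposition 2.1.** *If the real numbers $\mu_k$ satisfy $\sum_{j=0}^{k-1}\mu_j(1-\mu_j)\to+\infty$ as $k\to\infty$, then the iterates (1.1) converge to $x^*$.*

*Proof.* The normal equations give $x^{k+1}-x^*=(I-\lambda_kB)(x^k-x^*)$. Let $v$ belong to an orthonormal eigenbasis of $B$, write its eigenvalue as $s\sigma_1^2$ with $0\le s\le1$, and put $e_k=v^T(x^k-x^*)$. Then $e_{k+1}=(1-2s\mu_k)e_k$. Since $s^2\le s$, every real $\mu$ satisfies

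$$(1-2s\mu)^2\le1-4s\mu(1-\mu)\le\exp\bigl(-4s\mu(1-\mu)\bigr).$$

Hence

$$e_k^2\le e_0^2\exp\Bigl(-4s\sum_{j=0}^{k-1}\mu_j(1-\mu_j)\Bigr).$$

If $s>0$, the right-hand side tends to zero. If $s=0$, then $v\in N(B)$ and $e_0=0$. ∎

### 2.2. Analysis of the roots

Adding and subtracting $y^{k-1}$ in (1.2) gives, for $y>0$,

$$g_{k-1}(y)=ky^{k-1}\bigl(2-h_k(y)\bigr),\qquad h_k(y)=\frac{1+y^{-1}+\cdots+y^{-(k-1)}}{k}. \tag{2.1}$$

Thus $y$ is a root exactly when the numbers $1,y^{-1},\ldots,y^{-(k-1)}$ have mean 2.

**Lemma 2.2.** *For $k\ge2$ the polynomial $g_{k-1}$ has exactly one root $\zeta_k$ in $(0,1)$, and*

$$\zeta_k^{k-1}<\frac12,\qquad \frac1{2k}<1-\zeta_k\le\frac2{k+1}. \tag{2.2}$$

*Proof.* On $(0,1)$ the mean $h_k$ is continuous and decreases strictly from $+\infty$ to 1. It therefore equals 2 at exactly one point $z=\zeta_k$. The largest term $z^{-(k-1)}$ exceeds the mean, so $z^{k-1}<1/2$.

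Now apply Bernoulli's inequality $(1+t)^j\ge1+jt$, first with $t=z-1$ and then with $t=1/z-1$:

$$\frac12>z^k\ge1-k(1-z),\qquad 2=\frac1k\sum_{j=0}^{k-1}z^{-j}\ge1+\frac{k-1}{2}\Bigl(\frac1z-1\Bigr).$$

The first relation gives $1-z>1/(2k)$. The second gives $z\ge(k-1)/(k+1)$, that is, $1-z\le2/(k+1)$. ∎

## 3. Convergence of the relaxation strategies

### 3.1. First and second strategy

The two strategies differ by a factor between 1 and 4, so they can be handled together.

*Proof of Theorem 1.1.* Existence and uniqueness of the roots were shown in Lemma 2.2. Let $k\ge2$ and $z=\zeta_k$. Since $z^{k-1}<1/2$, we have

$$\frac14<(1-z^k)^2<1\qquad\text{and}\qquad(1-z^k)^2>1-2z^k>1-z.$$

The second relation shows that $0<\mu_k<1$ for both strategies, as is also the case for $k=0,1$. Hence $0<\lambda_k<2/\sigma_1^2$. The first relation and (2.2) show that, for both strategies,

$$\frac1{2k}<\mu_k<\frac8{k+1},\qquad k\ge2. \tag{3.1}$$

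Consequently $\mu_k(1-\mu_k)>1/(4k)$ for $k\ge15$. The harmonic series diverges, so $x^k\to x^*$ by Proposition 2.1. The least norm property was noted at the start of Section 2.1. ∎

### 3.2. Modified strategies

To speed up the iteration, [3, Section 3.3] replaces $\mu_k$ by $\tau_k\mu_k$ for $k\ge2$. The estimate (3.1) covers this modification too.

**Proposition 3.1.** *Let $\mu_k$ be given by either strategy, and suppose that*

$$\tau_k\ge\epsilon>0\quad(k\ge2),\qquad \limsup_{k\to\infty}\tau_k\mu_k<1. \tag{3.2}$$

*Then the modified iterates converge to $x^*$. The second condition holds whenever $\{\tau_k\}$ is bounded. In particular, every constant $\tau_k=\tau>0$ gives convergence.*

*Proof.* For some $\delta>0$ and all large $k$ we have $1-\tau_k\mu_k\ge\delta$, and then $\tau_k\mu_k(1-\tau_k\mu_k)>\epsilon\delta/(2k)$ by (3.1). Thus Proposition 2.1 applies. If $\{\tau_k\}$ is bounded, then (3.1) gives $\tau_k\mu_k\to0$. ∎

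This includes $\tau=2$ for $\Psi_1$ and $\tau=1.5$ for $\Psi_2$. These values are recommended on experimental grounds in [3, Section 4], although they exceed the bounds derived in that paper.

**Remark 3.2.** In [3, Section 3.3], convergence is asserted under the sole condition $0<\epsilon\le\tau_k<1/\mu_k$. For unbounded $\tau_k$ this is not sufficient. Take $A=M=1$, $b=0$, and $x^0=1$, and define $\tau_k$ by $\tau_k\mu_k=1-1/(2k^2)$. Then $7/8<\tau_k<1/\mu_k$, but $x^{k+1}=-(1-k^{-2})x^k$ for $k\ge2$. Hence

$$x^k=(-1)^k(1-\sqrt2)^2\,\frac{k}{2(k-1)},\qquad k\ge2,$$

which has no limit. The theorem invoked there, [3, Theorem 1.1], also requires $\sum_k\min(\tau_k\mu_k,1-\tau_k\mu_k)=\infty$. Every case in which that theorem applies is covered by Proposition 2.1, because $t(1-t)\ge\frac12\min(t,1-t)$ on $[0,1]$.

## 4. Results on the noise-error

The roots $\zeta_k$ arise from the function

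$$\Psi^k(\sigma,\lambda)=\frac{1-(1-\lambda\sigma^2)^k}{\sigma}.$$

It is the factor by which $k$ steps with a constant parameter $\lambda$ amplify the noise component belonging to a singular value $\sigma>0$ of $M^{1/2}A$. Identity (2.1) also gives short proofs of [3, Propositions 2.3–2.5] and of the monotonicity of the parameters.

**Proposition 4.1.** *Let $\lambda>0$ be fixed and let $k\ge2$.*

(a) *On $0<\sigma<1/\sqrt\lambda$, the function $\Psi^k(\sigma,\lambda)$ has the unique maximizer $\sigma_k^*=\sqrt{(1-\zeta_k)/\lambda}$.*

(b) *The roots $\zeta_k$ increase strictly to 1.*

(c) *The maximum $\Psi^k(\sigma_k^*,\lambda)$ increases strictly with $k$.*

(d) *For both strategies in (1.3), the sequence $\{\mu_k\}_{k\ge2}$ decreases strictly.*

*Proof.* (a) Put $y=1-\lambda\sigma^2\in(0,1)$. Then

$$\frac{\partial\Psi^k}{\partial\sigma}=\lambda\Bigl(2ky^{k-1}-\frac{1-y^k}{1-y}\Bigr)=\lambda ky^{k-1}\bigl(2-h_k(y)\bigr).$$

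As $\sigma$ increases, $h_k(y)$ increases strictly from 1 to $+\infty$. So the derivative changes sign once, from positive to negative, at $y=\zeta_k$.

(b) For $0<y<1$ the term $y^{-k}$ exceeds all earlier terms, so including it raises the mean. Therefore $h_{k+1}(\zeta_k)>2=h_{k+1}(\zeta_{k+1})$, which gives $\zeta_k<\zeta_{k+1}$. The limit follows from (2.2).

(c) Since $y^{k+1}<y^k$, we have $\Psi^{k+1}(\sigma_{k+1}^*,\lambda)\ge\Psi^{k+1}(\sigma_k^*,\lambda)>\Psi^k(\sigma_k^*,\lambda)$.

(d) For $\Psi_1$ use (b). For $\Psi_2$ use (c) and the identity $\mu_k=\lambda/\Psi^k(\sigma_k^*,\lambda)^2$. ∎

**Remark 4.2.** Let $\gamma_k(y)=(1-y)/(1-y^k)^2$. The original convergence proof for the $\Psi_2$ strategy passes through the inequality $\gamma_k(\zeta_{k+1})<\gamma_k(\zeta_k)$; see [3, (3.9)]. In fact the reverse inequality holds for every $k\ge2$. Indeed, $\gamma_k(y)=\lambda/\Psi^k(\sigma,\lambda)^2$ for $y=1-\lambda\sigma^2$, so part (a) shows that $\zeta_k$ is the unique minimizer of $\gamma_k$ on $(0,1)$. For example, $\zeta_2=1/3$ and $\zeta_3=(1+\sqrt{21})/10$ give

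$$\gamma_2(\zeta_2)=\frac{27}{32}\approx0.844,\qquad\gamma_2(\zeta_3)\approx0.932.$$

The slip comes from differentiating an expression that agrees with $\gamma_k$ only at $\zeta_k$. The conclusion drawn from it in [3], namely $\gamma_{k+1}(\zeta_{k+1})<\gamma_k(\zeta_k)$, is nevertheless true by part (d).

## 5. Conclusion

Reading the equation for $\zeta_k$ as a statement about a mean shows that both relaxation strategies satisfy $1/(2k)<\mu_k<8/(k+1)$ for $k\ge2$. Convergence to a weighted least squares solution then follows from the divergence of the harmonic series. The same estimate handles multipliers that stay between two positive constants, and the same mean locates the maximum of the noise-error function.
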